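# The Rate-Distortion Function of Partial DNA Assembly for a Random Genome Above the Coverage Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shomorony, Kamath, Xia, Courtade and Tse measure a partial assembly by the logarithm of the number of Eulerian cycles in its assembly graph. Their benchmark is $D_L$, the distortion of the graph of all $L$-mers of the genome. We determine how closely this benchmark can be approached for a uniformly random genome of length $G$ and error-free reads of length $L\sim\beta\log_4G$, where $1<\beta<2$. If reads start at rate $\lambda>\ln2$ per position, then every assembler, whatever graph it outputs, has distortion at least
$$(1-o(1))\,\frac{e^{2\lambda}-1}{e^{2\lambda}-4}\,D_L$$
with high probability. At every rate above the coverage threshold $(\ln 4)/\beta$, a polynomial-time algorithm attains this bound.

## I. Introduction

Shotgun sequencing observes a genome through reads drawn from random locations. For a uniformly random genome of length $G$, the limits of perfect assembly are known [2]. When the read length is $L\sim\beta\log_4G$ with $\beta>2$, covering the genome is asymptotically enough. When $\beta<2$, no number of reads is enough.

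For data that do not determine the genome, Shomorony et al. [1] proposed a rate-distortion formulation. The assembler outputs a graph and is charged the logarithm of its number of Eulerian cycles. Under bridging conditions, their greedy algorithm does at least as well as the $\ell$-mer graph of the genome for a suitable $\ell<L$. They compare this guarantee with $D_L$, the distortion of the $L$-mer graph, which does not depend on the number of reads. The optimal tradeoff is left open. They also ask whether the extra coverage that their analysis requires near the lengths of triple repeats is really necessary.

In this paper, we find the tradeoff for a random genome with $1<\beta<2$, at all fixed rates above the coverage threshold. In that range, achieving distortion $\alpha D_L$ takes
$$R(\alpha)=\frac12\ln\Big(4+\frac3{\alpha-1}\Big)$$
reads per genome position. The converse places no restriction on the assembler or its graph. The formula also holds when triple repeats of length close to $L$ are abundant.

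Several earlier works are close to ours. The ambiguity caused by repeats, and its resolution by bridging, are studied in [3], [4]. An estimate of the number of unbridged repeats underlies the analysis in [2]. Reconstructions from the *complete* $L$-mer composition are studied in [5], [6], [8]. In particular, [6] counts repeat patterns with a fixed number of Eulerian cycles, and [7] counts Eulerian cycles of random digraphs. More recently, Bankevich [9] constructed graphs that represent exactly the genomes obtainable by chaining reads, a criterion that does not involve the sampling distribution. To our knowledge, neither a sharp rate-dependent converse nor a matching algorithm has appeared for the distortion of [1].

## II. Problem Setting

The genome $\mathbf s$ is a circular string of $G$ independent uniform letters from $\Sigma=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$. Reads are error-free and have length $L$, where $L/\log_4G\to\beta\in(1,2)$. The numbers of reads starting at the different positions are independent Poisson variables with a fixed mean $\lambda$, the *rate*. The coverage depth is thus $\lambda L$, and the coverage threshold [10] is
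$$\lambda_{\rm cov}=(\ln4)/\beta>\ln2 .$$
An assembler is any map, possibly randomized, from the multiset of reads to a graph. We write $\log$ for $\log_2$, and w.h.p. for "with probability tending to one as $G\to\infty$."

### A. Repeats and Bridging

A *repeat* is a pair of occurrences of a word that are preceded by different letters and followed by different letters. A copy is *bridged* if a read sampled there extends beyond it on both sides. A repeat is *unbridged* if neither copy is bridged. A *triple repeat* consists of three occurrences that cannot all be extended by a common letter on either side.

### B. Distortion

A *sequence graph* is a directed multigraph $H$ whose edges are labeled by letters. This includes the graphs of every order in [1], since keeping only the first letter of each edge label does not change what closed walks spell. The graph is *sufficient* if some closed walk $c$ uses every edge and spells $\mathbf s$.

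For such a walk, let $\mathrm{ec}(c)$ count the closed walks, up to rotation, that use each edge exactly as often as $c$. The distortion is $D(H,\mathbf s)=\log \mathrm{ec}(c)$. If several walks $c$ qualify, our results hold for every choice.

Let $D_k(\mathbf s)$ be the logarithm of the number of circular strings with the same $k$-mer counts as $\mathbf s$. This is the distortion of the $k$-mer graph, whose edges are the $k$-mers of $\mathbf s$, each directed from its prefix to its suffix of length $k-1$. As in [1], an insufficient graph has distortion $D_1(\mathbf s)+1$, which is of order $G$ w.h.p.

## III. A Lower Bound for All Assembly Graphs

We show in Section VI-A that, w.h.p.,
$$D_L(\mathbf s)=(1+o(1))\,\tfrac32\,G^24^{-L}=G^{2-\beta+o(1)} .\tag{1}$$
For $\lambda>\ln 2$, define
$$\Delta(\lambda)=\frac{e^{2\lambda}-1}{e^{2\lambda}-4}.$$

**Theorem 1.** *In the setting of Section II, let $H$ be the output of any assembler. If $\lambda>\ln 2$, then for every fixed $\alpha<\Delta(\lambda)$,*
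$$\Pr\big[D(H,\mathbf s)\le\alpha D_L(\mathbf s)\big]\to0 .$$
*If $\lambda\le\ln2$, this holds for every fixed $\alpha$.*

The bound amounts to one bit for each unbridged repeat. It does not follow from counting the genomes that explain the reads, because the distortion gives the assembler the true edge multiplicities for free. For example, the genomes $\mathsf C\mathsf A^i\mathsf T\mathsf A^{G-2-i}$, for $1\le i\le G-3$, all have distortion zero in the same two-vertex graph.

Our proof instead uses the way the repeats interleave. With $n$ unbridged repeats, this pattern takes about $n\log n$ bits to describe. We show that a graph with distortion $d$ on many of the candidate genomes yields a description of about $d\log n$ bits.

## IV. A Circulation Algorithm and Its Guarantee

Set
$$q=L-\lceil L^{2/3}\rceil,\qquad h=L-\lceil L^{3/4}\rceil .$$
Consider the de Bruijn graph with vertex set $\Sigma^{q-1}$ and edge set $\Sigma^q$. A nonnegative real circulation $f$ on it is *feasible* if $f(x)\ge1$ for every $q$-mer $x$ that appears in a read. It is *optimal* if it also minimizes $\sum_xf(x)$. For a shorter word $w$, let $f(w)$ be the total flow on the $q$-mers that begin with $w$.

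**Algorithm 1.**

1. Compute an optimal circulation $f$, and the set $\mathcal U$ of $(h+1)$-mers on which optimal circulations disagree. Form $\mathcal U'$ by adding four $(h+1)$-mers from the reads, one beginning with each letter. Call an $h$-mer *uncertain* if it is a prefix or suffix of a word in $\mathcal U'$.
2. For each $(h+1)$-mer $w\notin\mathcal U'$ with $f(w)>0$, draw an edge from its prefix to its suffix, labeled by its first letter.
3. Call a path, possibly a single vertex, *clean* if its vertices are not uncertain and have throughput 2, its edges have flow 2, two edges enter its first vertex, and two leave its last. Suppose a clean path represents the word $w$ and some read contains $awb$, for letters $a,b$. Replace the path by two copies, one joining the edges that correspond to $a$ and $b$, and one joining the other two edges.
4. Identify all uncertain $h$-mers, and give the resulting vertex one loop for each letter.

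Flows were used to estimate copy counts in [11], [12], and Step 3 is the resolution of bridged repeats from [3]. Step 1 consists of polynomially many linear programs in $4^q\le G^2$ variables, so the algorithm runs in polynomial time.

**Theorem 2.** *In the setting of Section II, if $\lambda>\lambda_{\rm cov}$, then w.h.p. Algorithm 1 outputs a sufficient graph $H$ with*
$$D(H,\mathbf s)=(\Delta(\lambda)+o(1))\,D_L(\mathbf s).$$

## V. Distortion on a Random Genome

Let $R(\alpha)$ be the infimum of the rates at which some assembler achieves $D(H,\mathbf s)\le\alpha D_L(\mathbf s)$ w.h.p. Inverting $\Delta$ gives the rate-distortion function.

**Corollary 1.** *For $1<\alpha\le\Delta(\lambda_{\rm cov})$,*
$$R(\alpha)=\frac12\ln\Big(4+\frac3{\alpha-1}\Big).$$

For instance, at rates $1.5$, $2$ and $3$, the optimal distortion exceeds $D_L$ by about $18.7\%$, $5.9\%$ and $0.75\%$. These values are the same for all $\beta\in(1,2)$. For $\lambda\le\lambda_{\rm cov}$, Theorem 1 remains valid, but we do not claim that it is tight.

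We can now compare the optimum with [1, Theorems 1 and 2]. Both theorems assume that every triple repeat has either all or none of its copies bridged. The second gives the bound $D_\ell(\mathbf s)$, and also assumes that every repeat of length at most $\ell$ has both copies bridged.

**Proposition 1.** *In the setting of Section II, fix any $\lambda>0$. There is an $\eta>0$ such that the following hold w.h.p.*

1. *If every repeat of length at most $\ell$ has both copies bridged, then $D_\ell(\mathbf s)\ge G^\eta D_L(\mathbf s)$.*
2. *If $\beta<3/2$, some triple repeat has both a bridged and an unbridged copy.*

Above the coverage threshold, the guarantee of [1] can therefore be improved by a polynomial factor, down to $\Delta(\lambda)D_L$ and no further. For $\beta<3/2$ its hypothesis fails at every fixed rate, while Corollary 1 is unchanged. In this model, triple repeats cause no first-order loss.

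## VI. Proofs of Main Results

### A. Preliminaries

Assume $\lambda>\ln2$, and put
$$K=\lceil10\log G\rceil,\qquad \nu=\tfrac32\Delta(\lambda)G^24^{-L}.$$
In this subsection we also allow $\lambda=\infty$, meaning that every position starts a read and $\Delta=1$.

For a closed walk $c$ from a root $r$, let $W(c)$ count the closed walks from $r$ with the same edge multiplicities. If $c$ has length $G$, then $\mathrm{ec}(c)\le W(c)\le G\,\mathrm{ec}(c)$. The *exit word* of a vertex lists the edges by which $c$ leaves it, in order. Deleting its last letter gives the *truncated* exit word. Then
$$\prod_v\#\{\text{arrangements of the truncated exit word of }v\}\le W(c)\le\prod_v\#\{\text{arrangements of the exit word of }v\}.\tag{2}$$
The upper bound holds because exit words determine the walk. The lower bound is the last-exit construction in the BEST theorem [13]: if the last exit from each vertex is kept, every ordering of the other exits gives a valid walk. By symmetry, (2) also holds for *entry words*, truncated by deleting the first letter.

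A repeat is *long* if its length is at least $h$. Two positions are *near* if they are within distance $K^4$. Two words are *related* if the pair they form is a concatenation of *blocks* of the form $(a,a)$, $(y,y^k)$ or $(y^k,y)$. Here $a$ is a letter, $y$ is a nonempty word and $k\ge2$.

**Lemma 1.** *For some $\eta>0$, the following hold w.h.p.*

- *(a) No $K$-mer occurs twice, and no $h$-mer occurs twice within distance $K^5$.*
- *(b) At most $\nu G^{-\eta}$ long repeats have a copy near a copy of another long repeat. No two long repeats are near each other at both copies. Consequently, $O(K\nu G^{-\eta})$ positions start an $h$-mer that occurs three or more times.*
- *(c) There are $(1+o(1))\nu$ unbridged long repeats.*
- *(d) No two disjoint intervals of total length at least $K$ spell related words.*

*Proof.* Part (a) fails with probability at most $G^24^{-K}+GK^54^{-h}=o(1)$.

For (b), take distinct long repeats starting at $(a,b)$ and $(a',b')$, with $a$ near $a'$. By (a), we may assume that the two copies of each are at least $K^5$ apart. Either the shifts $b-a$ and $b'-a'$ differ, or the two repeats are disjoint. In both cases the $2h$ equalities between their first $h$ letters form a forest, so they hold with probability $4^{-2h}$. The expected number of such pairs is $O(K^4G^34^{-2h})=\nu G^{1-\beta+o(1)}$. If $b$ is also near $b'$, it is $O(K^8G^24^{-2h})=o(1)$.

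For (c), a copy of length $\ell$ can be bridged from $(L-1-\ell)_+$ starting positions. So two positions more than $2K$ apart start an unbridged repeat with length in $[h,K)$ with probability
$$p=\sum_{\ell=h}^{K-1}\frac9{16}\,4^{-\ell}e^{-2\lambda(L-1-\ell)_+}=(1-o(1))\,3\cdot4^{-L}\Big(1+\frac3{e^{2\lambda}-4}\Big)=(1-o(1))\frac{2\nu}{G^2}.$$

We obtain concentration from a bound that will be used again. Let $X$ count pairs, or triples, of mutually non-near positions that start the same $\ell$-mer, where $\log_4G\le\ell\le K$. Further conditions may be imposed on letters and read starts within distance $K$ of these positions. Two tuples are independent unless a position of the second is within $2K$ of the first tuple. In that case, each position of the second that is not within $2K$ of the first has at most $G$ choices and matches with conditional probability $4^{-\ell}\le 1/G$. Hence
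$$\operatorname{Var}X=O(K^3)\,\mathbb EX.\tag{3}$$
Taking $\ell=h$ and using (a) proves (c).

For (d), the sum of $0.3^{\text{total length}}$ over all blocks is at most
$$4(0.3)^2+2\sum_{i\ge1}\sum_{k\ge2}4^i(0.3)^{i(k+1)}<3/4 .$$
So at most $4(0.3)^{-\ell}$ related pairs have total length $\ell$. The failure probability is at most $4G^2\sum_{\ell\ge K}1.2^{-\ell}=o(1)$. ∎

Call a repeat with length in $[h,K)$ *isolated* if each of its $h$-mers occurs exactly twice, and the $K^3$ $h$-mers before and after each copy occur exactly once. Call it *open* if it is isolated and unbridged. By Lemma 1, the number $n$ of open repeats is $(1+o(1))\nu$ w.h.p.

Cut $\mathbf s$ just before each copy of an open repeat. This gives *segments* $1,\dots,2n$, numbered by starting position, each of length at least $K^3$. Let $M$ be the perfect matching that pairs the segments beginning with the same repeat. The $2n$ copies depend on disjoint sets of letters and read starts. So for $\nu/2\le n\le2\nu$ and every matching $M_0$ of $2n$ points,
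$$\Pr[M=M_0]\le\binom G{2n}p^n\le\frac{(2\nu)^n}{(2n)!}=n^{-n+o(n)}.\tag{4}$$

For $x\subseteq M$, let $\pi_x$ transpose the pairs in $x$, and let segment $i$ be followed by segment $\pi_x(i+1)$. If this produces a single cycle, call the resulting genome $\mathbf s_x$. Different sets $x$ give different circular strings, since every segment contains a unique $h$-mer.

A window that crosses a cut is unchanged unless it contains the whole repeat and one more letter on each side. Therefore **$\mathbf s_x$ and $\mathbf s$ have the same $(h+1)$-mer counts, and each read occurs equally often in both.**

More generally, for a partition $\mathcal P$ of $\mathbb Z_E$, let $T(\mathcal P)$ count the permutations $\pi$ that preserve every class and make $i\mapsto\pi(i+1)$ a single cycle. There are $T(M)$ genomes $\mathbf s_x$.

**Lemma 2.** *Fix $A$. For $E,d\le An$, at most $n^{d+o(n)}$ partitions of $\mathbb Z_E$ have $T(\mathcal P)\le2^d$.*

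*Proof.* Fix $g\ge6$. We may assume $E>g$. Draw the cycle on $\mathbb Z_E$, and join the elements of each class, in increasing order, by a path of chords. Choose a maximal set $Q$ of chords such that the cycle together with $Q$ has girth greater than $g$. This graph has maximum degree at most four.

For $S\subseteq Q$, let $\pi_S$ cyclically shift the points along each path of $S$. Different sets give different permutations. Each cycle of $i\mapsto\pi_S(i+1)$ traces a closed walk that uses some edge of the original cycle exactly once, so this walk has length greater than $g$. The walks have total length $E+2|S|\le3E$. There are thus at most $3E/g$ cycles.

Now scan $Q$ in a fixed order. Whenever a chord joins two different cycles of the current permutation, multiply on the left by its transposition, which merges them. At the end, each cycle is invariant under all transpositions in $Q$, and hence under $i\mapsto i+1$. So there is only one cycle.

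The result, together with the set of at most $3E/g$ chords used, determines $S$. It follows that $|Q|\le d+\epsilon_gE$, where $\epsilon_g$ is the binary entropy of $3/g$.

By maximality, each chord outside $Q$ joins points at distance less than $g$ in the graph formed by the cycle and $Q$. To specify $\mathcal P$, record for each point whether it starts a chord in $Q$, a chord outside $Q$, or neither. Then record the other ends. This gives at most $(3\cdot4^g)^EE^{d+\epsilon_gE}$ partitions. Let $g\to\infty$ slowly. ∎

Combining Lemma 2 with (4) shows that, w.h.p.,
$$\log T(M)=(1-o(1))n.\tag{5}$$

To prove (1), take $\lambda=\infty$. All $\mathbf s_x$ then have the same $L$-mer counts, so (5) gives the lower bound. For the upper bound, apply (2) to the $L$-mer graph. Vertices visited three or more times contribute $o(\nu)$ bits, by Lemma 1(b). Every other branching vertex ends a repeat of length at least $L-1$ and contributes one bit. Lemma 1(c) counts these repeats.

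### B. Theorem 1

The proof has three steps:

- We reduce a graph that has small distortion on several genomes to a graph with few edges.
- We bound the number of reduced graphs.
- We recover $M$ from the reduced graph and a little extra information, and compare with (4).

The first two steps are the following lemmas. A walk is *covering* if it uses every edge. Implicit constants may depend on the fixed integer $t$.

**Lemma 3.** *Let $c_0,\dots,c_t$ be covering closed walks from $r$ in a sequence graph. Suppose each spells a circular string with no repeated $K$-mer and has $W(c_j)\le2^d$, where $d\ge1$. Then there are a graph $H^*$, covering closed walks $c_0^*,\dots,c_t^*$ from $r$, and nonempty words $\phi_j(e)$ for its edges, such that:*

- *(i) $H^*$ has $O(d)$ edges, and each $c_j^*$ has length $O(Kd)$ and $W(c^*_j)\le2^d$;*
- *(ii) under the labels $\phi_j$, the walk $c_j^*$ spells the same string as $c_j$;*
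- *(iii) $\phi_0(e)$ and $\phi_j(e)$ are related, and all labels of $e$ are equal unless every walk uses $e$ exactly once.*

**Lemma 4.** *If $n=\Theta(\nu)$ and $d=O(n)$, at most $n^{d+o(n)}$ unlabeled tuples $(H^*,r,c_0^*,\dots,c_t^*)$ satisfy (i), up to isomorphism.*

*Proof of Theorem 1.* It suffices to treat $\lambda>\ln2$. The other case follows because an assembler can discard reads at random, and $\Delta(\lambda)\to\infty$ as $\lambda\downarrow\ln2$. We may also fix the assembler's randomness.

Fix $\delta\in(0,1/2)$. Let $\mathcal A$ be the event that Lemma 1(a) and (d) hold, $\nu/2\le n\le2\nu$, $T(M)\ge2^{(1-\delta/20)n}$, and $H$ is sufficient with
$$D(H,\mathbf s)\le(1-2\delta)n .$$
By (1), (5) and Lemma 1, it is enough to show that $\Pr[\mathcal A]\to0$. Suppose instead that $\Pr[\mathcal A]\ge\epsilon>0$ along a subsequence.

The words forming isolated repeats are determined by the $(h+1)$-mer counts. Such a word $w$ is open exactly when no read contains a word $awb$. Hence all $\mathbf s_x$ have the same open repeats and the same segments. Given the reads, the families $\{\mathbf s_x\}$, with their rotations, therefore partition the possible genomes.

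The likelihood of a genome is proportional to the product, over the reads, of their numbers of occurrences. So the posterior is uniform on each family. With probability at least $\epsilon/2$, then, $\mathcal A$ holds both for $\mathbf s$ and for at least $(\epsilon/2)2^{(1-\delta/20)n}$ of the genomes $\mathbf s_x$. We work on this event.

For any set of at least $\delta n$ pairs of $M$, Hoeffding's inequality shows that at most $2^ne^{-\delta n/18}$ sets $x$ contain less than a third of them. We can thus greedily choose $x_1,\dots,x_t$, with $t=\lceil\log_{3/2}(1/\delta)\rceil$, so that $\mathcal A$ holds for every $\mathbf s_{x_j}$ and the $x_j$ together contain all but $\delta n$ pairs.

Apply Lemma 3 to the walks in $H$ that spell $\mathbf s,\mathbf s_{x_1},\dots,\mathbf s_{x_t}$, rotated to a common root, with $d=(1-2\delta)n+\log G$.

**Claim 1.** *For each $j\ge1$, the unlabeled tuple and $O(n)$ further bits determine all but $o(n)$ pairs of $x_j$.*

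*Proof.* An edge with $|\phi_0(e)|\ge K$ is used exactly once by every walk. Otherwise its labels would all be equal, and some genome would have a repeated $K$-mer.

For each such edge, decompose $(\phi_0(e),\phi_j(e))$ into blocks. By Lemma 1(a), the first side of each block is shorter than $2K$. Group consecutive blocks into *chunks* whose first side has length in $[K,3K)$, leaving fewer than $K$ letters of $\phi_0(e)$ over. Since $c_0^*$ has length $O(Kn)$, the chunks cover all but $O(K^2n)$ positions of $\mathbf s$.

Each chunk occupies one interval of $\mathbf s$ and one of $\mathbf s_{x_j}$. Discard the at most $4n$ chunks for which either interval crosses a segment boundary. The two intervals of a remaining chunk can both be viewed as intervals of $\mathbf s$. They spell related words, so they intersect by Lemma 1(d). In particular, they lie in the same segment.

Call a segment *good* if it contains a remaining chunk. The other segments have total length $O(K^2n)$, so there are $O(n/K)$ of them. Choose one chunk in each good segment, and record:

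- which segments are good;
- how many chosen chunks lie on each edge of $H^*$, and which chunk belongs to the first good segment;
- which good segments are immediately followed in $\mathbf s_{x_j}$ by a good segment.

This takes $O(n)$ bits. Following $c_0^*$ identifies each chosen chunk with its segment. Following $c_j^*$ then gives the cyclic order of the good segments in $\mathbf s_{x_j}$. We obtain $\pi_{x_j}(i+1)$ for all but $o(n)$ values of $i$. ∎

After applying Claim 1 for every $j$, at most $\delta n+o(n)$ pairs of $M$ remain unknown. They can be completed in $n^{\delta n+o(n)}$ ways. By Lemma 4, $M$ therefore lies in a set of $n^{(1-\delta)n+o(n)}$ matchings that does not depend on the genome or the reads. By (4), summed over $n$, this has probability $o(1)$. That contradicts the lower bound $\epsilon/2$. ∎

*Proof of Lemma 3.* Apply the following rules at vertices $v\ne r$ for as long as possible. The first is a standard contraction; see [14].

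- **(R1)** If $v$ has only one outgoing edge $e$, replace each incoming edge $e'$ by the concatenation $e'e$, and delete $v$. Proceed symmetrically if $v$ has only one incoming edge.
- **(R2)** Suppose the edges at $v$ are one loop $o$, one incoming edge $e'$ and one outgoing edge $e$, and every walk uses $e'$ once. Replace them by one edge, whose $j$th label is the word that walk $j$ spells along $e'o\cdots oe$.
- **(R3)** Suppose $v$ has no loop and has two incoming and two outgoing edges. If every walk uses each of them once, and all walks pair them in the same way, replace them by the two concatenations.

Each rule removes a vertex, preserves (ii), and does not increase $W$. Each also preserves (iii). Indeed, a concatenation containing an edge used once by every walk is itself used once by every walk. In (R2), if some walk repeats $o$, then all labels of $o$ are equal, and any two positive powers of a word are related.

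Let $H^*$ be the final graph. It remains to prove the size bounds. Every vertex other than $r$ now has in-degree and out-degree at least two.

Call $v\ne r$ *plain* if its truncated entry and exit words are constant in every walk. A plain vertex has both degrees equal to two. In each walk, its first entry edge is used only once, and so is its last exit edge. It has no loop, because a loop can be neither the first entry nor the last exit, so (R2) would apply.

By (2), at most $1+2(t+1)d$ vertices are not plain. A vertex of out-degree $k\ge2$ contributes at least $(k-1)!\ge2^{k-2}$ to the lower bound in (2), and likewise for in-degree. So only $O(d)$ edges have an end that is not plain. Let $P$ be the number of plain vertices, and put $\gamma=1/(t+3)$.

**Claim 2.** *Any family of edge-disjoint directed 2-cycles on plain vertices has at most $(1-\gamma)P$ members.*

*Proof.* Let $e:v\to w$ and $e':w\to v$ form such a cycle. We first show that every walk uses both edges once.

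Suppose a walk uses $e$ at least twice. Then $v$ and $w$ are each visited at least three times. Also, $e$ is the first exit from $v$ and is not the first entry to $w$, so $w$ is first visited before $v$. If $e'$ is used at least twice, symmetry gives a contradiction. If $e'$ is used once, it is both the last exit from $w$ and the first entry to $v$. The walk then returns along $e$ to $w$ after its last exit, which is impossible.

Now regard the 2-cycles of the family as undirected edges. They form a graph of maximum degree two. It has no cycle, since that would be a component of $H^*$ without $r$. So it is a union of paths.

At each interior vertex of a path, some walk turns back, because (R3) does not apply. No walk turns back at two interior vertices of one path, since it would be trapped between two consecutive such vertices. Each path therefore has at most $t+3$ vertices, which proves the claim. ∎

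We next remove the multiplicities. Let $m(e)$ be the multiplicity of $e$ in $c_0^*$. The nonnegative flow $m-1$ is balanced at plain vertices. It is thus a sum of cycles and of paths whose ends are not plain.

Add to $H^*$ one auxiliary edge for each path, and take an Eulerian cycle of the resulting graph. For each original edge $e$, let $\omega_e$ consist of $e$ followed by the paths of the auxiliary edges that come directly after it. Splice each cycle of the flow decomposition into some $\omega_e$, after its first edge.

Regarded as single edges, the walks $\omega_e$ form an Eulerian graph $\widetilde H$. It differs from $H^*$ only in that some heads have moved between vertices that are not plain. The $\omega_e$ begin with different edges and together have multiplicities $m$. Hence $\widetilde H$ has at most $W(c_0^*)\le2^d$ Eulerian cycles.

Fix one of these cycles, and switch the pairing of incoming and outgoing edges at each vertex of a set $S$ of plain vertices. This splits $\widetilde H$ into some number $F$ of closed trails. Only $O(d)$ trails meet a vertex that is not plain. The others use at most $2P$ edges, none has length one, and at most $(1-\gamma)P$ have length two. Thus
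$$F\le(1-\gamma/3)P+O(d).$$
While there are several trails, some switched vertex lies on two of them, and undoing that switch merges them. So $S$ contains a set $S'$ of size $|S|-F+1$ whose switches give an Eulerian cycle.

Take $S$ uniformly at random of size $\lfloor(1-\gamma/6)P\rfloor$. Then $|S'|\ge\gamma P/6-O(d)$. There are at most $2^d$ possible sets $S'$, and each lies in $S$ with probability at most $(1-\gamma/6)^{|S'|}$. Therefore
$$1\le2^d(1-\gamma/6)^{\gamma P/6-O(d)} .$$
This gives $P=O(d)$, so $H^*$ has $O(d)$ edges.

Finally, we bound the length of $c_j^*$. At each vertex, call a most frequent letter of the truncated exit word the *default* edge. A word of length $a$ whose most frequent letter occurs $b$ times has at least $2^{a-b}$ arrangements: split it into $b$ groups of distinct letters and permute each group. By (2), the walk therefore takes $O(d)$ non-default steps.

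Its subwalks of $K$ edges are all different, since it spells no $K$-mer twice. Of these, $O(Kd)$ contain a non-default step. Each of the others is determined by its first vertex. The length is thus $O(Kd)$. ∎

*Proof of Lemma 4.* Number the edges $1,\dots,E$ in the order of their last traversals by $c_0^*$. Let $\mathcal P$ group them by tail.

Cut the cyclic walk just before each last traversal. The $i$th part begins with edge $i$ and ends at the tail of edge $i+1$. Every permutation counted by $T(\mathcal P)$ rearranges these parts into a closed walk. We root it after the first edge of part $E$, which ends at $r$. Different permutations give different walks, because the parts begin with different edges. So $T(\mathcal P)\le2^d$, and Lemma 2 leaves $n^{d+o(n)}$ choices for $\mathcal P$.

The classes of $\mathcal P$ are the vertices. Record the root, and record the entry word of each vertex *up to renaming its letters*. There are $2^{O(n)}$ choices for the in-degrees and $2^{O(n\log K)}$ for the letter counts. By (2), there are then $2^{O(n)}$ choices for the arrangements.

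These data let us trace $c_0^*$ backward from $r$. At each step, the entry word tells us whether the incoming edge has been met before, and if so, which edge it is. If it is new, it is the highest-numbered edge not yet met. In either case $\mathcal P$ gives its tail. This recovers $H^*$ and $c_0^*$.

Each other walk has $2^{O(n\log K)}$ possible multiplicity vectors, and at most $2^d$ choices for each vector. Since $\log K=o(\log n)$, all these additional factors are $n^{o(n)}$. ∎

### C. Theorem 2

Assume $\lambda>\lambda_{\rm cov}$. Let $f_{\mathbf s}$ be the circulation given by the true $q$-mer counts. The theorem rests on the following lemma.

**Lemma 5.** *W.h.p., $f_{\mathbf s}$ is optimal and $|\mathcal U|\le\nu e^{-\Omega(L^{3/4})}$.*

*Proof of Theorem 2.* By Lemma 5, the algorithm has the true count of every $(h+1)$-mer outside $\mathcal U'$. A clean path represents a word that occurs exactly twice, so each pairing in Step 3 is correct.

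The genome therefore defines a closed walk $c$ in $H$, which takes a loop from Step 4 whenever its next $(h+1)$-mer lies in $\mathcal U'$. The four added words ensure that all four loops are used. So $H$ is sufficient.

Call a position *irregular* if its $h$-mer is uncertain or occurs at least three times. By Lemmas 1 and 5, the number $Z$ of such positions is $o(\nu/K^2)$.

In the upper bound of (2), the vertices visited at irregular positions contribute at most $Z\log G$ bits. Every other branching vertex contributes one bit and ends a long repeat. At most $KZ$ of these vertices end a repeat containing an irregular position. The rest end clean paths that were not split, so their repeats are unbridged. By Lemma 1(c),
$$\log\mathrm{ec}(c)\le(1+o(1))\nu+O(KZ)=(1+o(1))\nu .$$

The same bound holds for any other covering closed walk $c'$ of length $G$. An edge that $c$ uses farther than $K$ from every irregular position either has multiplicity one or lies on an unsplit clean path. In both cases, $c'$ uses it at least as often as $c$. Since the walks have equal length, their multiplicities differ by $O(KZ)$ in total. This changes the upper bound in (2) by $O(KZ\log G)=o(\nu)$ bits.

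Equation (1) and Theorem 1 complete the proof. ∎

*Proof of Lemma 5.* Call position $i$ *bare* if no read starts in $[i-(L-q),i]$. Call it *slack* if it is bare or its $q$-mer occurs elsewhere. A *run* is a maximal interval of slack positions.

Runs are covered by *pieces* of two kinds: maximal intervals of bare positions, and the intervals of starting positions of the $q$-mers within one copy of a repeat.

**Claim 3.** *W.h.p., every piece has length at most $K$, and every interval of length $K^2$ meets at most $\kappa=O(L^{1/3})$ pieces. In particular, every run is shorter than $K^2$.*

*Proof.* The length bound follows from Lemma 1(a) and $Ge^{-\lambda K}=o(1)$.

Fix an interval of length $K^2$. Bare positions in different pieces have disjoint windows free of read starts. So the interval meets $j$ bare pieces with probability at most $(K^2e^{-\lambda L^{2/3}})^j$. This is below $G^{-2}$ for some $j=O(L^{1/3})$.

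Suppose Lemma 1(a) and (b) hold and the interval meets $j$ repeat pieces. The other copies of these repeats are then disjoint from one another and far from the interval. Such a configuration has probability at most $(K^2G4^{-q})^j$, which is below $G^{-2}$ for a constant $j$. Take a union bound over intervals. ∎

An *exchange* is a closed walk in the de Bruijn graph made of forward and backward *stretches*. A forward stretch is arbitrary and may be empty. A backward stretch follows $\mathbf s$ in reverse through a nonempty interval of slack positions. The *net flow* $z$ counts forward steps minus backward steps on each edge. The *cost* is $\sum_xz(x)$.

If $f$ is feasible and $f(x)<f_{\mathbf s}(x)$, then $x$ is unobserved or repeated, so its occurrences are slack. By flow decomposition, $f-f_{\mathbf s}$ is a positive combination of net flows of exchanges. It is therefore enough to prove two statements:

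- No exchange has negative cost.
- At most $\nu e^{-\Omega(L^{3/4})}$ words $w$ of length $h+1$ have $z(w)\ne0$ for some exchange of cost zero.

**Reduction to short exchanges.** Call an exchange *reduced* if its backward stretches lie in different runs and no $q$-mer is traversed backward twice. It suffices to consider reduced exchanges, first for the first statement and then, given that one, for the second.

To see this, choose a witness with the fewest backward stretches, and then the fewest steps. If two backward stretches lie in one run, connect the start of each to the end of the other along that run. This gives two exchanges, each with fewer backward stretches.

If instead a $q$-mer is traversed backward twice, the traversals lie in different stretches, by Lemma 1(a). Cutting just before them gives two shorter exchanges, each with no more backward stretches than before. In both cases the net flows add up to $z$, so one of the two exchanges is a smaller witness.

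Let $k_0$ be a large constant. Suppose a reduced exchange of nonpositive cost has more than $k_0\kappa$ backward stretches. Group it into pairs consisting of a backward stretch and the following forward stretch. Start just after the partial sum of their costs is largest, so that every initial sum is nonpositive. Keep the first $k_0\kappa$ backward stretches and the forward stretches between them. We call this walk a *fragment*. Its cost is nonpositive.

**Certificates.** Consider a fragment, or a reduced exchange of nonpositive cost with between $1$ and $k_0\kappa$ backward stretches. Divide its backward stretches into intervals, each within a different piece. Its *certificate* records:

- these intervals, in order and grouped into stretches;
- for each interval, either that it is bare or the location of a matching interval elsewhere;
- the lengths of the forward stretches.

Take the length-$q$ windows starting in all recorded intervals, including the matching ones. The maximal intervals covered by these windows are the *loci*. Their total length $Y$ is $O(\kappa^2K)$, which is less than $K^2$.

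If there are $k$ loci, Claim 3 shows that the backward stretches were divided into at most $k\kappa$ intervals. In particular, a fragment has $k\ge k_0$. Once the left ends of the loci are chosen, each recorded item has $K^{O(1)}$ possibilities. So the number of certificates with $k$ loci is at most $\xi^k$, where
$$\xi=GK^{O(\kappa)}\le Ge^{O(L^{2/3})}.$$

Put $\theta=\max(1/4,e^{-\lambda})$. Since $\beta>1$ and $\lambda>\lambda_{\rm cov}$,
$$\xi\theta^{q-1}\le G^{-\Omega(1)},\qquad4\theta^2<1.\tag{6}$$

**Claim 4.** *A certificate of a fragment with $k$ loci is realized with probability at most $\theta^{(k-1)(q-1)}$. A certificate of an exchange with $k$ loci determines an integer $\tau\in[0,q-1]$, and is realized with probability at most*
$$4^{-(k-1)\tau}\,\theta^{k(q-1-\tau)}.\tag{7}$$
*If $\tau\ge1$, then the cost is zero, $z(w)=0$ whenever $|w|\le\tau+1$, and the exchange is determined by the certificate and $\mathbf s$. If $k=1$, then $\tau\in\{0,q-1\}$.*

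*Proof.* We count distinct substrings, in the manner of Morse and Hedlund [15].

Introduce a variable for each position of a locus and for each letter of each forward $q$-mer. Identify variables as required for matching windows to agree and for consecutive steps to meet at the same vertex. Regard the resulting classes as *formal letters*. The backward $q$-mers must be distinct as formal words, or the certificate cannot be realized.

Let $\rho$ be $Y$ minus the number of formal letters occurring in the loci. Let $b$ be the number of backward steps, of which $u$ are recorded as bare. A realization imposes $\rho$ independent letter equalities and forbids read starts at $u$ distinct positions. Its probability is at most
$$4^{-\rho}e^{-\lambda u}.\tag{8}$$

Let $N_\ell$ count the distinct formal words of length $\ell$ in the loci and the forward $q$-mers. The loci contain $Y-k(q-1)$ windows of length $q$, and at least $b-u$ different words occur more than once among them. There are at most $b$ forward steps. Hence
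$$N_q\le Y-k(q-1)+u .$$

For $1\le\ell<q$, let $\Gamma_\ell$ have these formal words of length $\ell$ as vertices and those of length $\ell+1$ as edges. It is weakly connected, since every locus shares a $q$-mer with the walk. So $N_\ell\le N_{\ell+1}+1$. Moreover, $N_\ell\le N_{\ell+1}$ unless the underlying undirected multigraph is a tree.

Let $\tau$ be the largest $\ell$ for which it is a tree, or zero if there is none. Then $N_1\le N_q+\tau$. Since $\rho\ge Y-N_1$, we obtain
$$\rho+u\ge k(q-1)-\tau.\tag{9}$$
Together with (8), this proves the bound for fragments, and proves (7) when $\tau=0$.

Now let the walk be closed and $\tau\ge1$. Replace each step by its substring of length $\tau+1$ at any fixed offset. This gives a closed walk in the tree $\Gamma_\tau$, which must use every edge equally often in the two directions. So the cost is zero, and $z$ vanishes on words of length at most $\tau+1$.

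It also follows that every substring of length $\tau+1$ of a forward $q$-mer occurs in a locus. All letters of the exchange are thus determined by $\mathbf s$, and $\Gamma_\tau$ is the union of the walks spelled by the loci.

Since $\Gamma_\tau$ is connected, we can order the loci so that each after the first shares a formal word of length $\tau$ with an earlier one. Hence $\rho\ge(k-1)\tau$. With (8) and (9), this gives (7).

Finally, if $k=1$ and $\tau\ge1$, the tree $\Gamma_\tau$ is a single directed path. Every forward $q$-mer then lies in the locus, so $\Gamma_{q-1}$ is also a path and $\tau=q-1$. ∎

We now sum over certificates. By (6), for $k_0$ large enough, the expected number realized by fragments or by exchanges with $\tau=0$ is at most
$$\sum_{k\ge k_0}\xi\,(\xi\theta^{q-1})^{k-1}+\sum_{k\ge1}(\xi\theta^{q-1})^k=o(1).$$
So w.h.p. neither occurs, and no exchange has negative cost.

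A remaining exchange with $z(w)\ne0$ for some $(h+1)$-mer $w$ has $1\le\tau<h$, and hence $k\ge2$. The logarithm of (7) is affine in $\tau$, so (7) is at most the sum of its values at $0$ and $h$. The expected number of these certificates is therefore at most
$$o(1)+\sum_{k\ge2}\xi^k4^{-(k-1)h}\theta^{k(q-1-h)}\le o(1)+\nu\,e^{O(L^{2/3})}(4\theta^2)^{L-h}\le\nu e^{-\Omega(L^{3/4})}.$$
Here the term $k=2$ dominates because $\xi4^{-h}\to0$. Each certificate determines an exchange with at most $2K^2$ steps, so it accounts for at most $2K^2$ words $w$. Markov's inequality completes the proof of Lemma 5. ∎

### D. Proposition 1

Let $\ell_0=\lfloor(1-\epsilon)L\rfloor$. For a small fixed $\epsilon>0$, we have $(1-\epsilon)\beta>1$, and the expected number of unbridged repeats of length $\ell_0$ with non-near copies is
$$\Theta\big(G^24^{-\ell_0}e^{-2\lambda(L-\ell_0)}\big)=G^{\Omega(1)} .$$
By (3), whose proof holds for every $\lambda>0$, such a repeat exists w.h.p. Every $\ell$ in part 1 is then less than $\ell_0$. Since $D_\ell$ is nonincreasing in $\ell$, applying (1) at both lengths gives
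$$D_\ell(\mathbf s)\ge D_{\ell_0}(\mathbf s)=(1+o(1))\,4^{L-\ell_0}D_L(\mathbf s),$$
which proves part 1.

For part 2, count triple repeats of length $L-2$ with mutually non-near copies, exactly one of which is bridged. The copies are bridged independently, each with probability $1-e^{-\lambda}$. The expected count is $\Theta(G^34^{-2L})=G^{3-2\beta+o(1)}$. For $\beta<3/2$, (3) shows that the count is positive w.h.p. ∎
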